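# A Short Proof of the Bellman Equations for Temporally Abstract Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precup, Sutton and Singh showed that dynamic programming remains correct when primitive actions are replaced by options. The optimal value function is the unique solution of a Bellman equation, value iteration converges to it, and a greedy policy achieves it. We derive the equation and the optimality of greedy policies together, from one chain of four inequalities. The argument uses no fixed point theorem, no splicing of near-optimal policies, no reduction to Markov policies and no limit over horizons. It covers arbitrary sets of semi-Markov options, options that never complete, and history-dependent policies. The results on policy improvement, policy iteration and non-overpromising models follow in a few lines each.

## 1 Introduction

A planner that predicts the outcome of an extended course of action can look many steps ahead in one update. Multi-time models supply such predictions [9, 13]. Precup, Sutton and Singh [10] justified their use by extending the Bellman equations, and the algorithms based on them, to sets of *options*. This paper gives a simpler proof of their main result.

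The difficulty is to connect two objects: the optimal value function $V^*$, a supremum over whole policies, and the Bellman operator $T$, which optimizes one choice. The inequality $V^*\le TV^*$ is easy. In [10] the reverse inequality comes from splicing together near-optimal policies, and greedy policies are treated afterwards. Other proofs first construct a solution of $V=TV$ and then identify it with $V^*$. They use the contraction mapping theorem [4, 5, 7, 11], finite-horizon approximation [3], or policy iteration and order-theoretic methods [6, 8, 12].

The shortest proofs we know, and the closest to ours, are those for primitive actions by Szepesvári [14] and by Agarwal, Jiang, Kakade and Sun [1]. From them we take the idea of starting with the easy inequality and a policy that is greedy for $V^*$. They iterate the inequality and pass to a limit. We instead look once at the largest gap between two vectors. That device is also old: it underlies Denardo's error bounds [5], and it is used in [10] after the optimality equation has been proved. Our observation is that a one-sided form of it, applied before the equation is known, proves the equation as well, even when no greedy policy exists. Section 7 itemizes the steps saved.

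## 2 The MDP Framework

The environment has states $1,\dots,n$ and a finite set $\mathcal A$ of primitive actions. At time $t=0,1,\dots$ the agent sees $s_t$ and takes action $a_t$. Given the entire past, the distribution of the reward $r_{t+1}$ and the next state $s_{t+1}$ depends only on $(s_t,a_t)$. Rewards have finite means, so some constant $R$ bounds $E\{|r_{t+1}|\mid s_t,a_t\}$.

The *return* is $\sum_{t\ge1}\gamma^{t-1}r_t$, where $0\le\gamma<1$. However the agent behaves, the expected sum of the absolute values of its terms is at most $R/(1-\gamma)$. This makes all values below finite and justifies exchanging sums and expectations.

Functions of the state are treated as $n$-vectors. Inequalities between vectors, and addition of a scalar to a vector, are componentwise. We write $\|V\|=\max_s|V(s)|$.

## 3 Options and Policies

An *option* consists of a set of states where it may start, a rule for choosing actions, and a rule for completing. The rules may use fresh random draws and anything that has happened since the option started. Actions may be chosen through sub-options. The duration $\tau$ of an option takes values in $\{1,2,\dots,\infty\}$. A primitive action is an option with $\tau=1$.

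Fix a set of options $\mathcal O$, finite or infinite. As in [10], the set $\mathcal O_s$ of options that may start in $s$ is non-empty for every $s$.

A *policy* selects an available option at time 0 and whenever an option completes. It may randomize, and it may depend measurably on the whole history, including the agent's earlier random draws. A policy $\pi$ is *Markov* if it always selects $o$ in $s$ with a fixed probability $\pi(s,o)$. A *deterministic* Markov policy $d$ always selects one option $d(s)$.

Let $V^\pi(s)$ be the expected return of $\pi$ from $s$, and let

$$V^*_{\mathcal O}(s)=\sup_\pi V^\pi(s),$$

with the supremum over all policies. Theorem 4(b) will show that deterministic Markov policies give the same supremum. The results therefore also hold if $V^*_{\mathcal O}$ is defined using Markov policies only.

## 4 Models of Options

Start option $o$ in $s_0=s$, and let $G=\sum_{t=1}^{\tau}\gamma^{t-1}r_t$ be the return collected while it runs. Its *multi-time model* at $s$ is the number $r_o(s)=E\{G\}$ together with the vector $p_o(s)$ whose entry at $s'$ is $\sum_{k\ge1}\gamma^kP\{\tau=k,\ s_k=s'\}$. Thus, for every vector $V$,

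$$r_o(s)+p_o(s)\cdot V=E\{G+\gamma^\tau V(s_\tau)\mid s_0=s,\ o\}.\tag{1}$$

Here and below, a term containing $\gamma^\tau$ is zero when $\tau=\infty$.

The entries of $p_o(s)$ are non-negative and sum to $E\{\gamma^\tau\}$. Let $\kappa$ be the supremum of these sums over all $s$ and $o\in\mathcal O_s$. Since $\tau\ge1$, we have $\kappa\le\gamma<1$.

The models define an operator $T_\pi$ for each Markov policy $\pi$, and an optimality operator $T$:

$$T_\pi V(s)=\sum_{o\in\mathcal O_s}\pi(s,o)\big(r_o(s)+p_o(s)\cdot V\big),\qquad TV(s)=\sup_{o\in\mathcal O_s}\big(r_o(s)+p_o(s)\cdot V\big).$$

We need two standard facts about them.

**Theorem 1 (Discounting).** *Let $F$ be $T$ or $T_\pi$. If $U\le V+c$ for a scalar $c\ge0$, then $FU\le FV+\kappa c$.*

*Proof.* We have $p_o(s)\cdot U\le p_o(s)\cdot V+\kappa c$. Add $r_o(s)$ and take the supremum or the average over $o$. □

**Theorem 2 (First Option).** *Every Markov policy satisfies $V^\pi=T_\pi V^\pi$. Moreover, $V^*_{\mathcal O}\le TV^*_{\mathcal O}$.*

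*Proof.* Run any policy $\pi$ from $s$, and let $G$ and $\tau$ refer to its first option. Suppose that this option completes at time $k$ with history $h$. The agent's later choices form a policy $\pi^h$, namely $\pi$ with $h$ prefixed to every history. Because the environment is Markov, the remaining part of the return has conditional expectation $\gamma^kV^{\pi^h}(s_k)$. If the option never completes, the whole return is $G$. Averaging over $k$ and $h$ gives

$$V^\pi(s)=E\{G+\gamma^\tau V^{\pi^h}(s_\tau)\}.\tag{2}$$

If $\pi$ is Markov then $\pi^h=\pi$. Conditioning on the first option and using (1) turns the right side of (2) into $T_\pi V^\pi(s)$.

For any $\pi$ we have $V^{\pi^h}\le V^*_{\mathcal O}$, so the same conditioning bounds the right side by $TV^*_{\mathcal O}(s)$. Take the supremum over $\pi$. □

## 5 Planning with Models of Options

The *Bellman evaluation equation* of a Markov policy is $V=T_\pi V$, and the *Bellman optimality equation* is $V=TV$. We show that their only solutions are $V^\pi$ and $V^*_{\mathcal O}$, that repeated updates converge to these solutions, and that greedy choice achieves $V^*_{\mathcal O}$.

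Call a deterministic Markov policy $d$ *$\epsilon$-greedy for $V$* if $TV\le T_dV+\epsilon$, and *greedy* if this holds with $\epsilon=0$. For every $\epsilon>0$ such a policy exists, by the definition of the supremum in each state. A greedy policy exists exactly when these suprema are attained, for example when every $\mathcal O_s$ is finite. The "max" and "arg max" of [10] presuppose attainment, and Section 6 shows that it can fail.

The one estimate we need is the following.

**Theorem 3 (Largest Gap).** *Let $\sigma$ be a Markov policy and $\epsilon\ge0$. If $U\le T_\sigma U+\epsilon$, then*

$$T_\sigma U+\epsilon\le V^\sigma+\frac{\epsilon}{1-\kappa}.$$

*Proof.* Let $m$ be the least non-negative number with $T_\sigma U+\epsilon\le V^\sigma+m$. Then $U\le V^\sigma+m$, so Theorems 1 and 2 give $T_\sigma U+\epsilon\le V^\sigma+\kappa m+\epsilon$. By minimality $m\le\kappa m+\epsilon$, that is, $m\le\epsilon/(1-\kappa)$. □

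We can now prove the main result. It comprises Theorems 4–6 of [10] and the uniqueness and convergence statements that accompany them.

**Theorem 4 (Bellman Equations and Value Achievement).** *For any set of options $\mathcal O$ and any Markov policy $\pi$ over it:*

*(a) $V^\pi=T_\pi V^\pi$ and $V^*_{\mathcal O}=TV^*_{\mathcal O}$.*

*(b) If $d$ is $\epsilon$-greedy for $V^*_{\mathcal O}$, then $V^d\ge V^*_{\mathcal O}-\epsilon/(1-\kappa)$. In particular, every policy greedy for $V^*_{\mathcal O}$ achieves $V^*_{\mathcal O}$ in all states.*

*(c) The solutions in (a) are unique, and policy evaluation and value iteration converge to them from any vector $V$:*

$$\|T_\pi^kV-V^\pi\|\le\kappa^k\|V-V^\pi\|,\qquad\|T^kV-V^*_{\mathcal O}\|\le\kappa^k\|V-V^*_{\mathcal O}\|.$$

*Proof.* The evaluation equation is in Theorem 2. If $d$ is $\epsilon$-greedy for $V^*_{\mathcal O}$, then

$$V^d\;\le\;V^*_{\mathcal O}\;\le\;TV^*_{\mathcal O}\;\le\;T_dV^*_{\mathcal O}+\epsilon\;\le\;V^d+\frac{\epsilon}{1-\kappa}.\tag{3}$$

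The first three inequalities hold by the definition of $V^*_{\mathcal O}$, by Theorem 2, and by the choice of $d$. The second and third together are the hypothesis of Theorem 3, which supplies the fourth.

The chain contains (b). It also gives $0\le TV^*_{\mathcal O}-V^*_{\mathcal O}\le\epsilon/(1-\kappa)$ for every $\epsilon>0$, which proves (a).

For (c), let $(F,W)$ be $(T_\pi,V^\pi)$ or $(T,V^*_{\mathcal O})$, so that $FW=W$. Theorem 1, applied in both directions with $c=\|V-W\|$, gives $\|FV-W\|\le\kappa\|V-W\|$. This yields the stated rates, and it forces $V=W$ whenever $FV=V$. □

The remaining planning results of [10] need no further tools.

**Theorem 5 (Policy Improvement and Policy Iteration).** *Let $\pi$ and $\sigma$ be Markov policies. Suppose that in each state $s$, $\sigma$ either chooses as $\pi$ does or selects an option maximizing $r_o(s)+p_o(s)\cdot V^\pi$. Then*

$$V^\pi\le T_\sigma V^\pi\le V^\sigma.\tag{4}$$

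*If every $\mathcal O_s$ is finite, $\pi_0$ is Markov, and each $\pi_{k+1}$ is greedy for $V^{\pi_k}$, then $\pi_k$ is optimal for all sufficiently large $k$.*

*Proof.* A maximum is at least an average, so $T_\sigma V^\pi\ge T_\pi V^\pi=V^\pi$. Theorem 3 with $\epsilon=0$ completes (4).

For policy iteration, (4) gives $TV^{\pi_k}\le V^{\pi_{k+1}}\le V^*_{\mathcal O}$. By Theorem 4(c), the errors $e_k=\|V^*_{\mathcal O}-V^{\pi_k}\|$ therefore satisfy $e_{k+1}\le\kappa e_k$. There are finitely many deterministic Markov policies, so the errors take finitely many values and must eventually be zero. □

By (1) and (2), the middle term of (4) is the value of using $\sigma$ for one choice and $\pi$ afterwards. Hence (4) covers both a single greedy choice, as in Theorem 7 of [10], and a permanent change of policy. Ties may be broken arbitrarily. With a fixed tie-breaking rule, the policies $\pi_k$ themselves are eventually constant.

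Finally, we compare options with the optimal value function $V^*$ of the environment. By Theorem 4(b), the usual definition of $V^*$ through Markov policies agrees with $V^*_{\mathcal A}$.

**Theorem 6 (Models Do Not Overpromise).** *If option $o$ may start in $s$, then $r_o(s)+p_o(s)\cdot V^*\le V^*(s)$.*

*Proof.* Take $\mathcal O=\mathcal A\cup\{o\}$. Every policy over $\mathcal A$ is a policy over $\mathcal O$. Conversely, a history-dependent policy over $\mathcal A$ can imitate any policy over $\mathcal O$ by making the internal choices of $o$ itself. Thus $V^*_{\mathcal O}=V^*$, and the claim follows from Theorem 4(a). □

## 6 Illustration

A small example shows why an arbitrary set of options calls for a supremum. Take one state and two actions, with rewards 0 and 1. Let $\mathcal O=\{o_1,o_2,\dots\}$, where $o_j$ lasts one step and takes the rewarding action with probability $1-1/j$. Then $\kappa=\gamma$ and

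$$V^*_{\mathcal O}=\frac1{1-\gamma},\qquad r_{o_j}+p_{o_j}\cdot V^*_{\mathcal O}=V^*_{\mathcal O}-\frac1j.$$

No option attains the supremum. No policy is optimal either, since its first expected reward is below 1. The policy that repeats $o_j$ is $(1/j)$-greedy and loses exactly $(1/j)/(1-\gamma)$, so the bound in Theorem 4(b) is sharp.

## 7 Discussion

When specialized to the present setting, the earlier proofs all rely on some form of the elementary facts in Section 4. They differ in what else they need to reach the optimality equation and value achievement. The descriptions of the books, lecture notes and classical papers are from memory.

| Proof | Further steps |
|---|---|
| Precup, Sutton and Singh [10] | Splice near-optimal policies to get the reverse inequality, then use a largest-gap argument for greedy policies. |
| Contraction, as in Light [7] | Obtain a fixed point from Banach's theorem, then identify it with $V^*$ by two inductions, each followed by a limit. |
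| Finite horizons [3] | Use backward induction, bound the tail, pass to a limit, then treat greedy policies. |
| Order methods [6, 8, 12] | Construct a solution by policy iteration or order completeness, then compare it with each stationary policy. Maxima must be attained. |
| Szepesvári [14] | Iterate the easy inequality to a limit, then reduce general policies to Markov ones through occupancy measures. The action set is finite. |
| Agarwal et al. [1] | Iterate the easy inequality to a limit, then derive the optimality equation in a second theorem. The action set is finite. |
| This paper | Use one largest-gap argument, which closes the chain (3). |

Each ingredient of our proof has appeared before, and the simplification lies in the steps that their arrangement makes unnecessary. The saving is smallest against [1] and [14]. There, the scalar inequality $m\le\kappa m+\epsilon$ replaces an induction and a limit, both conclusions are read from one line, and the set of choices may be infinite. Some of the longer proofs serve more general models. On Borel state spaces [4, 7], for instance, $V^*$ is not known in advance to be measurable, so one cannot begin by applying $T$ to it.

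Theorems 4 and 5 are the same estimate, applied to $U=V^*_{\mathcal O}$ and to $U=V^\pi$. It is known that greedy choice improves on the maximum of finitely many value functions [2]. Chain (3) applies this principle to the supremum of all value functions. Since no policy can exceed that supremum, the optimality equation must hold.
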